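# Estimate-Then-Optimize for Arbitrary Stochastic Optimization Problems: A Square-Root Law for the Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In data-driven stochastic optimization with a well-specified model, estimate-then-optimize (ETO) is known to have regret of order $1/n$ and to outperform integrated-estimation-optimization (IEO) and sample average approximation (SAA). This requires a smooth problem and a fixed number $q$ of parameters. For general problems, the best known regret bounds are of order $\sqrt{q/n}$. We show that, at typical parameter values, no smoothness, convexity or margin condition is needed. For every feasible set and every cost with standard deviation at most $\sigma$, the regret of ETO averaged over the parameter is at most $C\sigma\sqrt q/n$, at every sample size. The bound holds for products of regular models and for a class of dependent models. No procedure improves its order, and IEO and SAA have no such guarantee. Thus the typical sample complexity, $\sqrt q/\epsilon$, is the square root of the worst-case one. In fixed dimension, and apart from persistent ties, we further show that ETO is asymptotically best among all procedures in first-order stochastic dominance at almost every parameter.

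## 1. Introduction

A decision maker who minimizes an expected cost usually knows the underlying distribution only through a sample. Given a parametric model, ETO fits the parameter by maximum likelihood and optimizes as if the fit were exact. IEO picks the parameter whose induced decision has the lowest empirical cost. SAA minimizes the empirical cost without using the model.

Elmachtoub et al. (2023) prove that, under a well-specified model, all three regrets are of order $1/n$ and that of ETO is stochastically smallest in the limit. Their proof expands the regret quadratically. It needs a differentiable solution map and nondegenerate second-order conditions, whose verification under constraints they leave open. They also ask about finite samples, growing dimension and chance constraints. Behind these questions is a basic one: does ETO succeed because the problem is smooth, or because the model is right?

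Existing theory points to the first answer. Without smoothness, one bounds the regret by the distance between the fitted and true distributions, which is of order $\sqrt{q/n}$. At the worst parameter this cannot be improved, even for linear objectives (Yang and Yuan 2026, Proposition 2.1).

Our main finding is that the second answer holds at typical parameters: *for every optimization problem, the regret of ETO averaged over the parameter is at most $C\sigma\sqrt q/n$, where $\sigma$ bounds the standard deviation of the cost.* The feasible set may be discrete, nonconvex or infinite-dimensional, and the cost may be discontinuous. The constant depends only on the statistical model and the averaging distribution, which ETO never uses.

This has an unexpected consequence. In a Gaussian model with $\sqrt q\ll n\ll q$, the total variation distance between the fitted and true distributions tends to one. Nevertheless, ETO is nearly optimal at most parameters for any bounded problem specified in advance. The reason is that average regret is controlled by the bias and the miscalibration of the fitted distribution, and both are much smaller than its error.

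We prove a matching lower bound for all procedures and show that IEO and SAA do not obey the same law. We then extend the stochastic dominance of ETO to nonsmooth problems and arbitrary competitors. Finally, we treat contextual and chance-constrained problems.

## 2. Related Work

### 2.1 Comparisons of ETO, IEO and SAA

The comparison of Elmachtoub et al. (2023) builds on Lam (2021). It has been extended to finite samples by Elmachtoub et al. (2025) and to local misspecification by Lan et al. (2025), in both cases for smooth problems. For contextual linear optimization, Hu et al. (2022) obtain fast rates for ETO under a margin condition, and Ziliaskopoulos et al. (2026) study the curvature of the regret. For linear objectives in fixed dimension, Yang and Yuan (2026) determine local minimax rates, which can be $n^{-1/2}$, $n^{-1}$ or faster depending on the instance. We assume nothing about the geometry of the problem, and in exchange give up control of exceptional parameters.

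### 2.2 Guarantees for Arbitrary Costs

Guo et al. (2021) show that, up to logarithms, $q/\epsilon^2$ samples are necessary and sufficient for arbitrary bounded problems on worst-case finite product distributions.

The closest work on average regret is Xu and Raginsky (2022). They bound the Bayes regret in smooth models by $O(\sqrt{q/n})$ for bounded losses, and by $O(q/n)$ for logarithmic and quadratic loss. Hafez-Kolahi et al. (2021, Section 4.1) leave open whether the square root can be removed for general bounded losses. Theorem 1 shows that it can be removed from the rate in regular models with smooth priors. It also gives $\sqrt q$ in place of $q$ for the high-dimensional models considered here.

The scale $\sqrt q$ also governs sample amplification (Axelrod et al. 2024), where the task is to produce a larger sample that cannot be distinguished from a real one.

### 2.3 Techniques

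Lemma 1 combines two observations found in Smith and Winkler (2006): unbiased value estimates become optimistic after optimization, while Bayesian ones do not. That plug-in and predictive distributions differ at order $1/n$ in fixed dimension is classical (Komaki 1996). Averaging over perturbed inputs is the idea of smoothed analysis (Spielman and Teng 2004), and its regularizing effect on linear optimization is used in online learning (Kalai and Vempala 2005, Abernethy et al. 2014). We also use replace-one stability (Bousquet and Elisseeff 2002). Theorem 3 combines the Bayesian argument behind Le Cam's theorem on superefficiency with Alexandrov's theorem, which has been used to prove generic optimality conditions (Bolte et al. 2011).

## 3. Methodology and Preliminaries

Let $\{P_\theta:\theta\in\Theta\subset\mathbb R^q\}$ be a well-specified model, and let $Z=(z_1,\dots,z_n)$ be an i.i.d. sample from $P_\theta$. A *problem* consists of an arbitrary set $\Omega$ and a cost $c(w,z)$. Write
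$$v(w,\theta)=\mathbb E_\theta[c(w,z)],\qquad V(\theta)=\min_{w\in\Omega}v(w,\theta),$$
and let $w_\theta$ be a minimizer. We assume that minimizers exist and that all selections and procedures are measurable.

**Definition 1 (Noise Level).** The noise level $\sigma$ of a problem is given by $\sigma^2=\sup_{w,\theta}\operatorname{Var}_\theta(c(w,z))$.

We consider problems with $\sigma<\infty$. A cost with values in $[0,1]$ has $\sigma\le1/2$.

**Definition 2 (Regret).** The regret of $w$ is $R_\theta(w)=v(w,\theta)-V(\theta)$. For a probability density $\pi$ on $\Theta$, the average regret of a procedure $\hat w=\hat w(Z)$ is
$$\mathcal R(\hat w)=\int \mathbb E_\theta[R_\theta(\hat w)]\,\pi(\theta)\,d\theta .$$

Since regret is nonnegative, $\mathbb E_\theta R_\theta(\hat w)\le\mathcal R(\hat w)/\alpha$ outside a set of parameters of $\pi$-measure at most $\alpha$.

**Definition 3 (Stochastic Dominance).** We write $X\preceq_{st}Y$ if $\mathbb P(X>t)\le\mathbb P(Y>t)$ for all $t$.

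### 3.1 Data-Driven Approaches

**ETO** returns $\hat w^{ETO}=w_{\hat\theta}$, where $\hat\theta$ maximizes the likelihood over $\Theta$.

**SAA** minimizes $\sum_i c(w,z_i)$ over $\Omega$.

**IEO** minimizes the same sum over $\{w_\theta:\theta\in\Theta\}$.

### 3.2 Notations

The symbol $\mathbb E$ without a subscript includes the draw $\theta\sim\pi$. We write $p_\theta$ for the density, $\ell(\theta,z)=\log p_\theta(z)$, $\bar\ell(\theta)=\frac1n\sum_i\ell(\theta,z_i)$, and $\mathcal I_\theta$ for the Fisher information. Derivatives are in $\theta$ unless stated otherwise. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$. Positive constants $C$ and $\kappa$ may change from line to line. A random vector $\eta$ has *Poincaré constant* $s$ if $\operatorname{Var}g(\eta)\le s\,\mathbb E|\nabla g(\eta)|^2$ for all locally Lipschitz $g$.

### 3.3 Models and Basic Statistical Results

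We consider two classes of models.

**Assumption 1.A (Independent blocks).** The observation consists of independent blocks $z^{(1)},\dots,z^{(d)}$, and $z^{(j)}$ has density $p_{\theta_j}$. Here $\theta_j\in\Theta_0$, a compact convex subset of $\mathbb R^k$ with nonempty interior, so that $\Theta=\Theta_0^d$ and $q=kd$. Moreover:

1. The density $p_\vartheta$ is positive and $\log p_\vartheta$ is $C^3$ in $\vartheta$. Its derivatives of orders one to three are bounded over $\Theta_0$ by a function $M$ of the observation, with $\sup_\vartheta\mathbb E_\vartheta M^r<\infty$ for every $r$.
2. Distinct parameters give distinct distributions, and $\mathcal I_\vartheta$ is nonsingular on $\Theta_0$.
3. We have $\pi=\pi_0^{\otimes d}$, where $\pi_0$ is a $C^1$ density with compact support in the interior of $\Theta_0$ and $\int|\nabla\pi_0|^2/\pi_0<\infty$.

The case $d=1$ is a general regular parametric model.

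**Assumption 1.B (Dependent coordinates).** We have $z\in\mathbb R^q$, $\Theta=\mathbb R^q$, and $\pi=N(\theta^\circ,\tau^2I)$ with an arbitrary center $\theta^\circ$. The function $\ell$ is $C^3$ in $\theta$, and for some $K\ge1$:

1. Every $P_\theta$ has Poincaré constant $K$.
2. We have $K^{-1}I\le-\nabla^2\ell\le KI$, and $\nabla\ell$ is $K$-Lipschitz in $z$.
3. The matrix $\nabla^2\ell$ is $K$-Lipschitz in $(\theta,z)$ in the Frobenius norm.

The next proposition collects standard properties of maximum likelihood. It is proved in Appendix A.

**Proposition 1.** *Under Assumption 1.A, the errors $\delta_j=\hat\theta_j-\theta_j$ satisfy*
$$\mathbb E|\delta_j|^4+\mathbb E\big|\mathbb E[\delta_j\mid\theta]\big|^2+\mathbb E\big|\mathbb E[\delta_j\mid Z]\big|^2\le C/n^2,$$
*where $C$ depends only on the block model and $\pi_0$.*

## 4. Main Results

Section 4.1 gives the finite-sample results and Section 4.2 the distributional comparison. All proofs are in Appendix B.

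### 4.1 Regret at Every Sample Size and Dimension

**Theorem 1 (Square-root law).** *The following bounds hold for every problem and every $n\ge1$.*

*(a) Under Assumption 1.A, with $C$ depending only on the block model and $\pi_0$,*
$$\mathcal R(\hat w^{ETO})\le C\sigma\,\frac{\sqrt q}{n}.$$

*(b) Under Assumption 1.B, with $C$ depending only on $K$,*
$$\mathcal R(\hat w^{ETO})\le C\Big(1+\frac1\tau\Big)\sigma\,\frac{\sqrt q}{n}.$$

For example, consider $d$ products with independent demands of bounded variance, and a cost that is Lipschitz in each demand, uniformly over decisions. The Efron–Stein inequality gives $\sigma=O(\sqrt d)$, so the average regret per product is $O(1/n)$ uniformly in $d$. This is the rate of the unconstrained newsvendor problem. It survives budgets, integrality, fixed charges and any other coupling of the products that preserves the Lipschitz property.

The order is optimal in every block model, even among bounded problems.

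**Theorem 2 (Matching lower bound).** *Under Assumption 1.A there is $\kappa>0$, depending only on the block model and $\pi_0$, with the following property. For all $n$ and $d$, there is a problem with costs in $[0,1]$ on which every procedure satisfies*
$$\mathcal R(\hat w)\ge\kappa\min\{1,\sqrt q/n\}.$$

The procedure here may use both the cost and $\pi$. Hence, for small $\epsilon$, order $\sqrt q/\epsilon$ samples are necessary and sufficient to guarantee average regret $\epsilon$ on every such problem. The other two approaches have no guarantee of this kind.

**Proposition 2 (IEO and SAA).** *Let $P_\theta=N(\theta,I_q)$. For all $n\ge1$ and $N\ge4$, there is a problem with $N$ decisions and costs in $[0,1]$ on which IEO and SAA both satisfy*
$$\mathbb E_\theta R_\theta(\hat w)\ge\kappa\min\{1,\sqrt{(\log N)/n}\}\quad\text{for every }\theta,$$
*with $\kappa$ absolute.*

With $2^q$ decisions, IEO and SAA may therefore need order $q/\epsilon^2$ samples. If the number of decisions is unrestricted, no sample size suffices uniformly over problems.

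**Proof outline.** For mixtures $Q,Q'$ of distributions in the model, define
$$\|Q-Q'\|_*=\sup\Big\{\Big|\int g\,d(Q-Q')\Big|:\ \sup_\theta\operatorname{Var}_\theta(g)\le1\Big\}.$$
The *bias* and the *miscalibration* of the fitted distribution are
$$\mathsf B=\mathbb E\big\|\mathbb E[P_{\hat\theta}\mid\theta]-P_\theta\big\|_*,\qquad \mathsf C=\mathbb E\big\|\mathbb E[P_\theta\mid Z]-P_{\hat\theta}\big\|_* .$$

**Lemma 1.** *For every problem, $\mathcal R(\hat w^{ETO})\le\sigma(\mathsf B+\mathsf C)$.*

In both terms the estimation error is averaged inside the norm. Its first-order effect cancels, leaving a second-order term of size about $n^{-1}\operatorname{tr}\nabla^2v(w,\theta)$. However irregular the cost is, $v(w,\cdot)$ inherits smoothness from the model. Orthogonality bounds its Hessian by $C\sigma$ in the *Frobenius* norm, so the trace is at most $C\sigma\sqrt q$.

A Taylor expansion cannot make this rigorous when $n\ll q$, because $|\hat\theta-\theta|$ is then large. We use the following inequalities, which have no remainder.

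**Lemma 2.** *Let $f$ be $C^2$ on $\Theta$, and let $\eta$ be a random element of $\Theta$.*

*(a) Suppose that $\Theta=\Theta_0^d$, that $\eta$ has independent blocks, and that $|\nabla f|\le1$ and $\sum_j\|\nabla^2_{jj}f\|_F^2\le1$ everywhere. Then for every $\theta\in\Theta$,*
$$|\mathbb Ef(\eta)-f(\theta)|\le4|\mathbb E\eta-\theta|+8\Big(\sum_j\mathbb E|\eta_j-\theta_j|^4\Big)^{1/2}.$$

*(b) Suppose that $\Theta=\mathbb R^q$, that $\eta$ has Poincaré constant $s$, and that $\|\nabla^2f\|_F\le1$ everywhere. Then $|\mathbb Ef(\eta)-f(\mathbb E\eta)|\le s\sqrt q/2$.*

We apply Lemma 2 once to the sampling law of $\hat\theta$ and once to the posterior law of $\theta$.

**Verifying assumptions.** Neither assumption involves the optimization problem. Assumption 1.A covers Gaussian, Poisson, gamma, logistic and finitely supported blocks on compact convex subsets of their open parameter spaces.

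Assumption 1.B covers location models $p_\theta(z)\propto\exp\{-\sum_j\phi(a_j^\top(z-\theta))\}$ in which $\phi''$ is bounded above and away from zero, $\phi'''$ is bounded, and the matrix with rows $a_j$ has singular values bounded above and away from zero. It also covers every natural exponential family $\ell=\theta^\top z-A(\theta)$ that has Poincaré constant $K$ and $\nabla^2A\ge K^{-1}I$. Indeed, the Poincaré inequality applied to linear and quadratic functions gives $\nabla^2A\le KI$ and $\|\nabla^3A[u]\|_F\le2K^{3/2}|u|$.

### 4.2 Stochastic Dominance without Smoothness

We now fix the dimension and compare distributions of regret. The one further condition on the problem makes the tie-breaking rule of ETO asymptotically irrelevant.

**Assumption 2 (No persistent ties).** For Lebesgue-almost every $\theta$, the matrices $\nabla^2v(w_m,\theta)$ converge along every sequence with $R_\theta(w_m)\to0$.

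Interlacing two sequences shows that the limit does not depend on the sequence. The assumption holds if near-optimal costs $c(w_m,\cdot)$ converge in probability to a single function, as in a continuous problem on a compact set with a unique solution. It is automatic if $v$ is affine in $\theta$. It is also automatic if $\Omega$ is finite, because two $C^2$ functions have equal Hessians almost everywhere on the set where they agree.

**Theorem 3 (Stochastic optimality of ETO).** *Suppose that Assumption 1.A holds with $d=1$ and that Assumption 2 holds. For almost every $\theta$ there is a matrix $H_\theta\ge0$ such that, with $\mathbb G_\theta=\frac12\mathcal N^\top H_\theta\,\mathcal N$ and $\mathcal N\sim N(0,\mathcal I_\theta^{-1})$, the following hold.*

*(i) For almost every $\theta$, $nR_\theta(\hat w^{ETO})\xrightarrow{d}\mathbb G_\theta$.*

*(ii) For every sequence of procedures $\hat w_n$, almost every $\theta$ satisfies*
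$$\limsup_n\ \mathbb P_\theta\big(nR_\theta(\hat w_n)>t\big)\ge\mathbb P(\mathbb G_\theta>t)\quad\text{for all }t.$$
*In particular, $\mathbb G_\theta\preceq_{st}\mathbb G'_\theta$ at almost every $\theta$ where $nR_\theta(\hat w_n)\xrightarrow{d}\mathbb G'_\theta$.*

*(iii) $\mathcal R(\hat w^{ETO})\le\inf_{\hat w}\mathcal R(\hat w)+o(1/n)$.*

Part (ii) covers IEO, SAA, surrogate-loss methods and robust methods, with no need to analyze any of them. Part (iii) remains informative for discrete problems, where $\mathbb G_\theta=0$ and the average regret comes from parameters near a tie.

The proof expands the optimal value $V$ instead of the solution map. As an infimum of uniformly smooth functions, $V$ is concave up to a quadratic, and so has a second-order expansion almost everywhere. This replaces the constraint qualifications and second-order conditions of the smooth theory.

## 5. Generalizations to Contextual and Chance-Constrained Optimization

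Let $z=(x,y^{(1)},\dots,y^{(d)})$, where the context $x$ has a fixed unknown law. Given $x$, let the blocks be independent with densities $p_{\theta_j}(\cdot\mid x)$. A decision is a policy that assigns a feasible action to each context. ETO optimizes separately at each context, so it does not need the law of $x$.

**Theorem 4 (Contextual problems).** *If conditions 1–3 of Assumption 1.A hold for the pair $(x,y^{(j)})$, then the bound of Theorem 1(a) holds for every contextual problem.*

Theorem 3 applies directly, with all of $z$ treated as one block.

Under chance constraints, feasibility depends on $\theta$ and Lemma 1 does not apply. We can still obtain the same rate by plugging in a posterior draw.

**Corollary 1 (Chance constraints).** *Let $\tilde\theta$ be drawn from the posterior under $\pi$, and let $z\sim P_\theta$ be a new observation. The total variation distance between the laws of $(\tilde\theta,z)$ and $(\theta,z)$ is at most the bound in Theorem 1 with $\sigma=1/2$.*

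Thus, if $w_\theta$ solves any chance-constrained program, the decision $w_{\tilde\theta}$ matches its violation probability and its cost distribution up to $O(\sqrt q/n)$. These probabilities include the draw of $\theta$.

## 6. Conclusions and Discussions

Under a correct model, the $1/n$ regret of ETO and its stochastic optimality come from the regularity of the model. At typical parameters they hold for nonsmooth and discrete problems as well as smooth ones. In the models studied here, the typical sample complexity is the square root of the worst-case one, and integrating estimation with optimization cannot improve the order of this guarantee.

The results have three limits. They assume a well-specified model. They do not hold at every parameter, so they complement the pointwise theorem of Elmachtoub et al. (2023). Finally, the factor $\sqrt q$ requires $\pi$ to be spread out in each coordinate, as the term $1/\tau$ shows, and the constant in Theorem 1(a) can grow with the size of a single block. Determining the law for general graphical models and under misspecification remains open.

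## Appendix A. Technical Details for Section 3

We use the following known results.

- **Poincaré constants** (Bakry et al. 2014, Chapter 4). They are preserved under independent products and multiplied by at most $L^2$ under $L$-Lipschitz maps. They give Lipschitz functions a finite exponential moment. A density $e^{-U}$ with $\nabla^2U\ge s^{-1}I$ has Poincaré constant $s$.
- **Alexandrov's theorem** (Evans and Gariepy 2015, Chapter 6). A finite concave function has a second-order Taylor expansion almost everywhere.
- **Anderson's lemma** (van der Vaart 1998, Lemma 8.5). Among the translates of a symmetric convex set, the centered one has the largest measure under a centered Gaussian law.
- **Bernstein–von Mises theorem** (van der Vaart 1998, Theorem 10.1). Suppose that the model is differentiable in quadratic mean at $\theta$, that $\mathcal I_\theta$ is nonsingular, that a uniformly consistent estimator exists, and that the prior density is continuous and positive at $\theta$. Then the total variation distance between the posterior law of $\sqrt n(\theta'-\theta)$ and $N(\sqrt n\,\mathcal I_\theta^{-1}\nabla\bar\ell(\theta),\mathcal I_\theta^{-1})$ tends to zero in $P_\theta$-probability.
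- **Van Trees inequality** (Gill and Levit 1995). In a regular model, let $\chi$ be a $C^1$ density with compact support in the interior and let $m$ be a $C^1$ function. Every estimator $\hat m$ satisfies
$$\int\chi\,\mathbb E_\vartheta(\hat m-m)^2\ge\frac{(\int\chi\,\partial_1m)^2}{n\int\chi\,\mathcal I_{11}+\int(\partial_1\chi)^2/\chi}.$$
- **Rademacher sums** (Montgomery-Smith 1990). For an absolute $\kappa>0$, the average of $n$ fair signs is below $-t$ with probability at least $\kappa e^{-nt^2/\kappa}$ whenever $0\le t\le\kappa$.

**Lemma 3.** *Under Assumption 1.A, let $\sup_\theta\operatorname{Var}_\theta(g)\le1$ and $f(\theta)=\mathbb E_\theta g$. Then*
$$\nabla^if(\theta)=\operatorname{Cov}_\theta(g,\nabla^ip_\theta/p_\theta),\qquad i=1,2.\tag{1}$$
*For fixed $d$, these derivatives are bounded and Lipschitz, uniformly in $g$.*

*Proof.* The ratios $\nabla^ip_\theta/p_\theta$, $i\le3$, are bounded in $L^2(P_\theta)$ uniformly in $\theta$. In particular, $P_\theta$ is Lipschitz in total variation. By Chebyshev's inequality, $f$ changes by at most $4$ between distributions at total variation distance below $1/2$. After subtracting a constant from $g$, we thus have $\sup_\theta\mathbb E_\theta g^2\le C$, and so $\int|g|\,|\nabla^ip_\theta|\le C$ for $i\le3$. Taylor's formula with integral remainder and Fubini's theorem now give $\nabla^if=\int g\nabla^ip_\theta$ for $i=1,2$, with the stated bounds. Taking $g=1$ shows that the ratios are centered, which gives (1) and $\mathbb E_\theta\nabla^2\ell=-\mathcal I_\theta$. ∎

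*Proof of Proposition 1.* The likelihood and the prior factor over blocks, so take $d=1$. Taylor expansion gives $KL(P_\theta,P_{\theta'})\ge\kappa|\theta-\theta'|^2$ for nearby parameters. Identifiability, compactness and Pinsker's inequality extend this to all pairs.

Let $\Gamma(\theta')=\nabla\bar\ell(\theta')-\mathbb E_\theta\nabla\bar\ell(\theta')$. Then
$$0\le\bar\ell(\hat\theta)-\bar\ell(\theta)\le-\kappa|\delta|^2+|\delta|\sup|\Gamma|.$$
For $r>\max(k,2)$, Morrey's inequality gives $\sup|\Gamma|^r\le C\int_{\Theta_0}(|\Gamma|^r+\|\nabla\Gamma\|_F^r)$. At each point, $\Gamma$ and $\nabla\Gamma$ are centered i.i.d. averages, so their $r$th moments are $O(n^{-r/2})$. Therefore
$$\sup_\theta\mathbb E_\theta|\delta|^r\le C_r\,n^{-r/2}\quad\text{for every }r\ge1.\tag{2}$$

Put $S=\nabla\bar\ell(\theta)$, and let $\bar M$ be the sample mean of $M$. If $\hat\theta$ is interior, then $\nabla\bar\ell(\hat\theta)=0$, and
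$$|S-\mathcal I_\theta\delta|\le\|\nabla^2\bar\ell(\theta)+\mathcal I_\theta\|_F\,|\delta|+C\bar M|\delta|^2.$$
For $\theta$ in a compact subset of the interior, (2) shows that $\hat\theta$ is on the boundary with probability $O(n^{-4})$. The moment conditions also make $\mathcal I$ Lipschitz. Hölder's inequality then gives, uniformly on such subsets,
$$\mathbb E_\theta|S-\mathcal I_\theta\delta|^2+\mathbb E_\theta|S-\mathcal I_{\hat\theta}\delta|^2\le C/n^2.\tag{3}$$

Since $\mathbb E[S\mid\theta]=0$, the first term of (3) bounds $\mathbb E[\delta\mid\theta]$. The gradient of the posterior density integrates to zero, so $\mathbb E[S\mid Z]=-n^{-1}\mathbb E[\nabla\log\pi_0(\theta)\mid Z]$, whose second moment is $O(n^{-2})$. As $\mathcal I_{\hat\theta}$ is a function of $Z$ with bounded inverse, the second term of (3) bounds $\mathbb E[\delta\mid Z]$. ∎

## Appendix B. Proofs

### B.1 Proofs of Results in Section 4.1

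*Proof of Lemma 1.* Since $v(w_{\hat\theta},\hat\theta)\le v(w_\theta,\hat\theta)$,
$$R_\theta(w_{\hat\theta})\le\big[v(w_{\hat\theta},\theta)-v(w_{\hat\theta},\hat\theta)\big]+\big[v(w_\theta,\hat\theta)-v(w_\theta,\theta)\big].$$
Given $Z$, the decision in the first bracket is fixed, so that bracket has mean at most $\sigma\mathsf C$. Given $\theta$, the decision in the second bracket is fixed, so it has mean at most $\sigma\mathsf B$. ∎

*Proof of Lemma 2.* (a) Put $\delta=\eta-\theta$, and let $\mu$ be the point mass at $0$ or at $1$. For $t\in[0,1]$, draw $r_1,\dots,r_d$ independently of each other and of $\delta$ from $(1-t)\mu+t\,\mathrm{Unif}[0,1]$. Set $\xi_j=\theta_j+r_j\delta_j$ and $\Phi(t)=\mathbb Ef(\xi)$. Then $\Phi(0)$ equals $f(\theta)$ or $\mathbb Ef(\eta)$, according to the choice of $\mu$, while $\Phi(1)$ is the same for both choices.

With $h_j(r)=\mathbb E[f(\xi)\mid r_j=r]$, the product rule gives
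$$|\Phi'(t)|=\Big|\sum_j\int h_j\,d(\mathrm{Unif}-\mu)\Big|\le\sum_j\sup_r|h_j'(r)|.$$
Let $D(r)$ be $\nabla_jf(\xi)$ evaluated at $r_j=r$. Its oscillation on $[0,1]$ is at most $O=|\delta_j|\int_0^1\|\nabla^2_{jj}f(\xi)\|_F\,dr_j$. Since $D(0)$ is independent of $\delta_j$,
$$h_j'(r)=\mathbb E\big[(D(r)-D(0))^\top\delta_j\big]+\mathbb E[D(0)]^\top\mathbb E\delta_j.$$
Also $|D(0)|\le\int_0^1|D|+O$. Write $\mathbb E_j$ for the expectation in which $r_j$ is uniform. The Cauchy–Schwarz inequality gives
$$|h_j'(r)|\le\big(\mathbb E_j|\nabla_jf(\xi)|^2\big)^{1/2}|\mathbb E\delta_j|+2\big(\mathbb E_j\|\nabla^2_{jj}f(\xi)\|_F^2\big)^{1/2}\big(\mathbb E|\delta_j|^4\big)^{1/2}.$$
On nonnegative functions, $\mathbb E_j\le t^{-1}\mathbb E$. We may therefore sum over $j$ under a single law, obtaining
$$|\Phi'(t)|\le t^{-1/2}\Big[|\mathbb E\delta|+2\Big(\sum_j\mathbb E|\delta_j|^4\Big)^{1/2}\Big].$$
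Integrate over $t$ for both choices of $\mu$ and add.

(b) Put $\delta=\eta-\mathbb E\eta$. By the Cauchy–Schwarz and Poincaré inequalities,
$$\Big|\frac d{dt}\mathbb Ef(\mathbb E\eta+t\delta)\Big|=\Big|\sum_i\operatorname{Cov}\big(\partial_if(\mathbb E\eta+t\delta),\delta_i\big)\Big|\le(st^2)^{1/2}(sq)^{1/2}.$$
Integrate over $[0,1]$. ∎

*Proof of Theorem 1.* By Lemma 1 it suffices to bound $\mathsf B$ and $\mathsf C$. Fix $g$ with $\sup_\theta\operatorname{Var}_\theta(g)\le1$, and let $f(\theta)=\mathbb E_\theta g$. All bounds below are uniform in $g$.

(a) Fix an entry of $\nabla p_\vartheta/p_\vartheta$ or $\nabla^2p_\vartheta/p_\vartheta$, and let $\zeta_j$ be that entry evaluated at $(\theta_j,z^{(j)})$. The $\zeta_j$ are centered and orthogonal, with variances bounded independently of $d$. Bessel's inequality gives $\sum_j\operatorname{Cov}_\theta(g,\zeta_j)^2\le C$. By (1),
$$|\nabla f|^2+\sum_j\|\nabla^2_{jj}f\|_F^2\le C,\tag{4}$$
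with $C$ independent of $d$.

Given $\theta$, the blocks of $\hat\theta$ are independent. Lemma 2(a), Jensen's inequality and Proposition 1 give
$$\mathsf B\le C\Big(\sum_j\mathbb E\big|\mathbb E[\delta_j\mid\theta]\big|^2\Big)^{1/2}+C\Big(\sum_j\mathbb E|\delta_j|^4\Big)^{1/2}\le C\frac{\sqrt d}n.$$
Given $Z$, the blocks of $\theta$ are independent. The same argument, with base point $\hat\theta$ and conditioning on $Z$, gives $\mathsf C\le C\sqrt d/n$.

(b) **Step 1: Derivative bounds.** Concavity gives $p_{\theta+u}/p_\theta\le\exp(u^\top\nabla\ell)$. The score is Lipschitz in $z$, so it has a finite exponential moment. Dominated convergence therefore justifies (1) and $\mathcal I_\theta=-\mathbb E_\theta\nabla^2\ell\le KI$. Hence $|\nabla f|\le\sqrt K$.

For a symmetric matrix $B$ with $\|B\|_F=1$,
$$\langle B,\nabla^2f\rangle=\operatorname{Cov}_\theta\big(g,\ \nabla\ell^\top B\,\nabla\ell+\langle B,\nabla^2\ell\rangle\big).$$
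The gradient in $z$ of the second argument has norm at most $2K|B\nabla\ell|+K$, and $\mathbb E_\theta|B\nabla\ell|^2\le K$. By the Poincaré inequality, that argument has variance at most $C$. Hence $\|\nabla^2f\|_F\le C$.

**Step 2: A bound for mixtures.** Let $\eta$ have Poincaré constant $C/n$. Let $F$ be an average of the maps $\nabla\ell(\cdot,z)$ over some law of $z$, and suppose that $F(\vartheta)=0$. Condition 2 gives $|\mathbb E\eta-\vartheta|\le K|F(\mathbb E\eta)|$. For every unit vector $u$, condition 3 and the symmetry of third derivatives give $\|\nabla^2(u^\top F)\|_F\le K$. By Lemma 2(b), $|F(\mathbb E\eta)-\mathbb EF(\eta)|\le C\sqrt q/n$.

Applying Lemma 2(b) also to $f$, and using Step 1, we obtain
$$\|\mathbb EP_\eta-P_\vartheta\|_*\le C\big(\sqrt q/n+|\mathbb EF(\eta)|\big).\tag{5}$$

**Step 3: Bias.** Fix $\theta$. By condition 2, the estimates from two samples satisfy
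$$|\hat\theta-\hat\theta'|\le\frac{K^2}n\sum_i|z_i-z_i'|.\tag{6}$$
Thus $\hat\theta$ is $K^2/\sqrt n$-Lipschitz in $Z$ and has Poincaré constant $K^5/n$.

Take $\eta=\hat\theta$, $\vartheta=\theta$ and $F=\mathbb E_\theta\nabla\ell(\cdot,z)$. Let $\hat\theta'$ be computed after replacing $z_1$ by an independent copy $z_1'$. By exchangeability, $\mathbb E_\theta\nabla\ell(\hat\theta,z_1)=\mathbb E_\theta\nabla\bar\ell(\hat\theta)=0$. Since $\hat\theta'$ is independent of $z_1$, (6) gives
$$|\mathbb E_\theta F(\hat\theta)|=\big|\mathbb E_\theta[\nabla\ell(\hat\theta',z_1)-\nabla\ell(\hat\theta,z_1)]\big|\le\frac{K^3}n\mathbb E_\theta|z_1-z_1'|\le\frac{K^3\sqrt{2Kq}}n.$$
By (5), $\mathsf B\le C\sqrt q/n$.

**Step 4: Miscalibration.** Fix $Z$. The posterior density is proportional to $\exp\{n\bar\ell(\theta)-|\theta-\theta^\circ|^2/(2\tau^2)\}$, so it has Poincaré constant $K/n$. Take $\eta$ with this law, $\vartheta=\hat\theta$ and $F=\nabla\bar\ell$. Integration by parts gives
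$$\mathbb E[\nabla\bar\ell(\theta)\mid Z]=\mathbb E[\theta-\theta^\circ\mid Z]/(n\tau^2),$$
whose expected norm is at most $\sqrt q/(n\tau)$. By (5), $\mathsf C\le C(1+1/\tau)\sqrt q/n$. ∎

*Proof of Theorem 2.* **Step 1: The problem.** Choose $\vartheta_0$ with $\pi_0(\vartheta_0)>0$. Let $A$ be the set where $\partial_1\log p_{\vartheta_0}>0$, and put $m(\vartheta)=P_\vartheta(A)$. Then $\partial_1m(\vartheta_0)>0$, because the score is centered and nondegenerate. Write
$$m_j=m(\theta_j),\qquad\bar m_j=\mathbb E[m_j\mid Z],\qquad\varepsilon=\mathbb E(m_j-\bar m_j)^2 .$$
The van Trees inequality, with a smooth density $\chi\le C\pi_0$ concentrated near $\vartheta_0$, gives $\varepsilon\ge\kappa/n$. By ignoring all blocks beyond the first $\lfloor\varepsilon^{-2}\rfloor$, we may assume that $\varepsilon\sqrt d\le1$. It then suffices to prove the lower bound $\kappa\varepsilon\sqrt d$.

Let $y_j=\mathbf 1\{z^{(j)}\in A\}$, $b=\mathbb E[m_j(1-m_j)]$ and $\psi(u)=1/(1+e^{-u})$. Take $\Omega=[-1,2]^d$ and
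$$c(w,z)=\psi(T(w)),\qquad T(w)=d^{-1/2}\sum_j\big[(w_j-y_j)^2-b\big].$$
Let $\Psi(p)$ be the optimal value when the $y_j$ are independent Bernoulli$(p_j)$ variables. The posterior is a product, so the smallest possible average regret is
$$\mathbb E\Psi(\bar m)-\mathbb E\Psi(m)=\sum_j\mathbb E\big[\Psi(p^{j-1})-\Psi(p^j)\big],\tag{7}$$
where $p^j=(m_1,\dots,m_j,\bar m_{j+1},\dots,\bar m_d)$.

Fix $j$, put $p=p^{j-1}$, and let $w^*$ be optimal for $p$. Clipping shows that $w^*\in[0,1]^d$. Set $\gamma=d^{-1/2}\,\mathbb E_p\psi'(T(w^*))$. We use repeatedly that $\log\psi$, $\log(1-\psi)$ and $\log\psi'$ are 1-Lipschitz.

**Step 2: The value of learning $m_j$.** Hold the other coordinates at $w^*$. If block $j$ has success probability $r$, the objective as a function of $a=w_j$ has the form
$$F_r(a)=r\,h((1-a)^2)+(1-r)\,h(a^2),$$
where $e^{-4}\gamma\le h'\le e^4\gamma$ and $|h''|\le h'$ on $[0,4]$. Since $F'_{\bar m_j}(w_j^*)=0$ and $w_j^*\in[0,1]$,
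$$|F'_{m_j}(w_j^*)|\ge2e^{-4}\gamma\,|m_j-\bar m_j|.$$
Also $|F''_{m_j}|\le18e^4\gamma$ on $[-1,2]$. A downhill step of a small multiple of $|m_j-\bar m_j|$ therefore gives
$$\Psi(p^j)\le F_{m_j}(w_j^*)-\kappa\gamma(m_j-\bar m_j)^2.$$
Now $F_r$ is affine in $r$ and $\mathbb E[m_j\mid p^{j-1}]=\bar m_j$, so $\mathbb EF_{m_j}(w_j^*)=\mathbb E\Psi(p^{j-1})$. The $j$th term of (7) is thus at least $\kappa\,\mathbb E[\gamma(m_j-\bar m_j)^2]$.

**Step 3: A lower bound on $\gamma$.** For $w\in[0,1]^d$, Hoeffding's lemma gives $\mathbb E_pe^{|T-\mathbb E_pT|}\le2e^{1/8}<3$. Hence $\mathbb E_p\phi(T)$ is within a factor $3$ of $\phi(\mathbb E_pT)$ for each $\phi\in\{\psi,1-\psi,\psi'\}$. In particular, the odds $\mathbb E_p\psi(T)/(1-\mathbb E_p\psi(T))$ are within a factor $9$ of $e^{\mathbb E_pT}$.

The mean $\mathbb E_pT(w)$ is minimized at $w=p$, where it equals $D=d^{-1/2}\sum_i[p_i(1-p_i)-b]$. Optimality of $w^*$ forces $D\le\mathbb E_pT(w^*)\le D+\log81$. Since $\psi'(u)\ge e^{-|u|}/4$,
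$$\gamma\ge\kappa\,d^{-1/2}e^{-|D_{-j}|},$$
where $D_{-j}$ omits the $j$th summand of $D$. This variable is independent of block $j$. Its variance is at most $1$, and its mean lies in $[0,\varepsilon\sqrt d]\subset[0,1]$ because $\mathbb E[\bar m_i(1-\bar m_i)]=b+\varepsilon$. Hence $\mathbb Ee^{-|D_{-j}|}\ge e^{-2}$, and each term of (7) is at least $\kappa\varepsilon/\sqrt d$. Summing over $j$ completes the proof. ∎

*Proof of Proposition 2.* By the bound on Rademacher sums, we can choose $\varepsilon\le1/4$ of order $\min\{1,\sqrt{(\log N)/n}\}$ with the following property. The smallest of $N-2$ independent averages of $n$ fair signs is below $-4\varepsilon$ with probability at least an absolute constant $\kappa_0$.

For a large integer $L$, let $y_w(z)=\pm1$ encode the $(L+w)$th binary digit of the fractional part of the first coordinate $z^{(1)}$. For $w\in\{1,\dots,N\}$, put
$$c(w,z)=\tfrac12+\tfrac14y_w(z)+\varepsilon\,\mathbf 1\big\{\lfloor z^{(1)}/L\rfloor\not\equiv w \ (\mathrm{mod}\ N)\big\}.$$
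As $L\to\infty$, uniformly in $\theta$, the vector $(y_1,\dots,y_N)$ converges in total variation to independent fair signs. Also, $\lfloor z^{(1)}/L\rfloor$ concentrates on two consecutive values. Every decision other than the two corresponding ones has regret at least $\varepsilon/2-o(1)$. Each $w$ is the unique optimum at $\theta_1=L(w+\frac12)$, so IEO and SAA minimize over the same set.

With probability at least $\kappa_0/4-o(1)$, the two exceptional decisions have nonnegative sample means of $y_w$, while some other decision has sample mean below $-4\varepsilon$. The former then have empirical cost at least $1/2$, and the latter has empirical cost below $1/2$. On this event neither exceptional decision is chosen. For large $L$, the expected regret is at least $\kappa_0\varepsilon/10$. ∎

### B.2 Proof of Theorem 3

**Step 1: Local structure.** By Lemma 3, the functions $f_w=v(w,\cdot)$ have uniformly bounded and uniformly Lipschitz first and second derivatives. Thus $f_w-C|\theta|^2$ is concave for all $w$, and so is $V-C|\theta|^2$. By Alexandrov's theorem, almost every interior $\theta$ satisfies the condition in Assumption 2 and admits an expansion
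$$V(\theta+u)=V(\theta)+V'^\top u+\tfrac12u^\top V''u+o(|u|^2).$$
Fix such a $\theta$, and let $H=H_\theta$ be the limit of $\nabla^2f_{w_m}(\theta)-V''$ along minimizing sequences.

Put $\rho_{n,w}(u)=nR_{\theta+u/\sqrt n}(w)\ge0$. Uniformly in $w$ and in bounded $u$,
$$\rho_{n,w}(u)=nR_\theta(w)+\sqrt n\,(\nabla f_w(\theta)-V')^\top u+\tfrac12u^\top(\nabla^2f_w(\theta)-V'')u+o(1).\tag{8}$$

*Claim.* If $u_n$ and $\rho_{n,w_n}(u_n)$ are bounded along a subsequence, then along a further subsequence $\rho_{n,w_n}$ converges locally uniformly to
$$a+\tfrac12(u-u^*)^\top H(u-u^*)\tag{9}$$
for some $a\ge0$ and $u^*$. Moreover, $H\ge0$.

Indeed, the quadratic in (8) has a bounded Hessian, is bounded at $u_n$, and is at least $-o(1)$ on the unit ball around $u_n$. Its gradient at $u_n$ is therefore bounded, and so are all its coefficients. In particular $R_\theta(w_n)\to0$, so the Hessians converge to $H$. A subsequential limit is a nonnegative quadratic with Hessian $H$, and every such function has the form (9).

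**Step 2: Proof of (i).** Suppose that $u_n\to u$ and $\rho_{n,w_n}(u_n)=0$. Any limit (9) vanishes at $u$, so $a=0$ and $Hu^*=Hu$. Hence $\rho_{n,w_n}(0)\to\frac12u^\top Hu$. It follows that $\rho_{n,w}(0)-\frac12u^\top Hu\to0$ uniformly over pairs $(w,u)$ with $u$ bounded and $\rho_{n,w}(u)=0$.

ETO gives such a pair with $u=\sqrt n(\hat\theta-\theta)$. By (3) and the central limit theorem, this $u$ converges in distribution to $N(0,\mathcal I_\theta^{-1})$, which proves (i).

**Step 3: Proof of (ii).** Write $\nu_y=N(y,\mathcal I_\theta^{-1})$. For any decisions $w_n$ and any bounded sequence $y_n$,
$$\limsup_n\nu_{y_n}\{\rho_{n,w_n}\le t\}\le\mathbb P(\mathbb G_\theta\le t).\tag{10}$$
To see this, pass to a subsequence that attains the upper limit and on which $y_n\to y$. If the sets $\{\rho_{n,w_n}\le t\}$ eventually leave every bounded set, the limit is zero. Otherwise the Claim applies. By Fatou's lemma, the limit is then at most $\nu_y\{u:\frac12(u-u^*)^\top H(u-u^*)\le t\}$, and Anderson's lemma gives (10).

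Let $\varpi$ be any continuous density on $\Theta$, with posterior $\Pi(\cdot\mid Z)$. Then
$$\int\mathbb P_\theta\big(nR_\theta(\hat w_n)\le t\big)\,\varpi(\theta)\,d\theta=\int\mathbb E_\theta\,\Pi\big(\theta':nR_{\theta'}(\hat w_n)\le t\mid Z\big)\,\varpi(\theta)\,d\theta.$$
The Bernstein–von Mises theorem applies, because (2) gives a uniformly consistent estimator. Together with (10), it shows that the expectation on the right has upper limit at most $\mathbb P(\mathbb G_\theta\le t)$ for almost every $\theta$ with $\varpi(\theta)>0$. Fatou's lemma, applied to each side, yields
$$\int\liminf_n\mathbb P_\theta\big(nR_\theta(\hat w_n)\le t\big)\,\varpi(\theta)\,d\theta\le\int\mathbb P(\mathbb G_\theta\le t)\,\varpi(\theta)\,d\theta.$$
Since $\varpi$ is arbitrary, the integrands are ordered almost everywhere. This proves (ii) simultaneously for rational $t$, and right continuity extends it to all $t$. The last assertion follows from the portmanteau theorem.

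**Step 4: Proof of (iii).** It suffices to consider procedures $\hat w_n$ with $\mathcal R(\hat w_n)\le\mathcal R(\hat w^{ETO})$. By Theorem 1, both regrets then tend to zero in probability.

At the points of Step 1, $\nabla f_{w_m}(\theta)\to V'$ along every minimizing sequence. Otherwise $f_{w_m}-V$ would become negative at a nearby point. Together with Assumption 2, this shows that the first two derivatives of $g=f_{\hat w^{ETO}}-f_{\hat w_n}$ at $\theta$ tend to zero in probability. They are bounded and Lipschitz, so they also tend to zero in $L^2$ when evaluated at $\hat\theta$.

Finally, $g(\hat\theta)\le0$. Expanding around $\hat\theta$, with $\delta=\hat\theta-\theta$, gives
$$\mathcal R(\hat w^{ETO})-\mathcal R(\hat w_n)=\mathbb Eg(\theta)\le\mathbb E\Big[|\nabla g(\hat\theta)|\,\big|\mathbb E[\delta\mid Z]\big|+\|\nabla^2g(\hat\theta)\|_F\,|\delta|^2+C|\delta|^3\Big].$$
The right side is $o(1/n)$ by the Cauchy–Schwarz inequality and Proposition 1. ∎

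### B.3 Proofs of Results in Section 5

*Proof of Theorem 4.* We follow the proof of Theorem 1(a). The $\zeta_j$ are centered and independent given $x$, so they remain orthogonal and (4) holds. The posterior is still a product, so the bound on $\mathsf C$ is unchanged.

Let $X$ denote the sampled contexts. Given $(\theta,X)$, the $\delta_j$ are independent and the score of each block has mean zero. Hence (3) gives $\mathbb E|\mathbb E[\delta_j\mid\theta,X]|^2\le C/n^2$. Applying Lemma 2(a) conditionally on $(\theta,X)$ and averaging gives $\mathsf B\le C\sqrt d/n$. ∎

*Proof of Corollary 1.* Let $\bar P=\mathbb E[P_\theta\mid Z]$. The pair $(\theta,\tilde\theta)$ is exchangeable, so $(\tilde\theta,z)$ has the law of $(\theta,z')$ with $z'\sim P_{\tilde\theta}$. Given $\theta$, the law of $z'$ is $\mathbb E[\bar P\mid\theta]$. Indicators have variance at most $1/4$, so the total variation distance in question is at most
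$$\tfrac12\,\mathbb E\big\|\mathbb E[\bar P\mid\theta]-P_\theta\big\|_*\le\tfrac12(\mathsf C+\mathsf B).$$
The proof of Theorem 1 bounds both terms. ∎
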